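# A Short Proof of the Curse of Dimensionality in Input-Dependent Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing gives robustness certificates by averaging a classifier over Gaussian noise, and it is tempting to adapt the noise level to the input. Súkeník, Kuvshinov and Günnemann proved that in high dimension this can be certified only if the noise level is almost constant. Their proof determines the worst-case classifier and studies it through non-central chi-squared distributions. We show that this classifier never has to be found: a ball around the input with the smaller noise level already defeats the certificate. The resulting proof takes about a page, uses only pointwise comparisons of densities, and quotes no tail or median estimate. It gives both parts of the theorem with their original constants, and in fact under a slightly weaker hypothesis.

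## 1 Introduction

The prediction of a neural network can often be changed by a very small perturbation of its input (Szegedy et al., 2013). *Randomized smoothing* (RS) is a standard way to rule this out provably (Lecuyer et al., 2019; Cohen et al., 2019). One adds Gaussian noise of standard deviation $\sigma$ to the input and returns the most probable prediction. A large $\sigma$ permits large certified radii but costs accuracy. This motivates *input-dependent* RS (IDRS), in which the noise level is a function $\sigma(x)$.

The main theorem of Súkeník et al. (2022) limits what IDRS can achieve. For a fixed top-class probability in dimension $N$, one point can be certified from another only if the ratio of their noise levels is $1+O(N^{-1/2})$. The reason is intuitive, since Gaussians with different variances concentrate on different spheres. The proof is much longer than this intuition suggests, mostly because the two Gaussians also have different centers.

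Our contribution is twofold. First, we give a short, self-contained proof of the full theorem. We center a ball at the mean of the *narrower* Gaussian, so that any displacement of the wider one only helps. This removes the Neyman-Pearson lemma, the computation of the optimal region, the non-central chi-squared formulas, and the continuity and monotonicity analysis of the worst-case probability. Second, we estimate the probability of this ball directly. This saves a factor of two over the Chernoff bound and sharpens the thresholds with no extra work.

## 2 The Curse of Dimensionality via a Single Ball

Let $f$ be a base classifier on $\mathbb R^N$. The smoothed classifier $g$ assigns to $x$ the most probable value of $f(x+\sigma(x)Z)$, where $Z\sim\mathcal N(0,I_N)$. Fix a point $x_0$ and a potential adversary $x_1$. Write $\sigma_i=\sigma(x_i)>0$, and let $\mathbb P_i$ be the measure $\mathcal N(x_i,\sigma_i^2I_N)$. The top class at $x_0$ has probability $p_A\in(0,1)$, and $p_B=1-p_A$.

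A certificate knows only $p_A$, so it must hold for every $f$ consistent with this value. Thus $x_1$ is *not certified w.r.t.* $x_0$ if there is a measurable set $B$ with

$$\mathbb P_0(B)=p_B\qquad\text{and}\qquad\mathbb P_1(B)>\tfrac12. \tag{1}$$

Indeed, if $f$ predicts the top class outside $B$ and a second class on $B$, then $g(x_1)$ is the second class. Súkeník et al. (2022) denote the maximum of $\mathbb P_1(B)$ subject to $\mathbb P_0(B)=p_B$ by $\xi_>$ or $\xi_<$. So (1) is exactly their conclusion that this maximum exceeds $1/2$.

Throughout, we put

$$t=\sigma_1^2/\sigma_0^2,\qquad m=\text{the median of }\|Z\|^2.$$

The median is unique because $\|Z\|^2$ has a positive density on $(0,\infty)$. Consider the ball of radius $\sigma_1\sqrt m$ around whichever of $x_0,x_1$ has the smaller noise level. We take $B$ to be this ball if $t<1$, and its complement if $t>1$. The argument has three steps.

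1. A *translation* shows that $x_0=x_1$ is the least favorable case for this $B$.
2. A *dilation* bounds $\mathbb P_0(B)$ in terms of $m$.
3. A *reflection* locates $m$.

The first two steps give Lemma 2.1 and the third gives Lemma 2.2. Complete proofs are in Appendix A.

**Lemma 2.1.** *If $t\ne1$ and $\frac12\,t^{N/2}e^{(1-t)m/2}<p_B$, then $x_1$ is not certified w.r.t. $x_0$.*

**Lemma 2.2.** *For every $N\ge1$, we have $N-1\le m\le N$.*

Substituting the second lemma into the first yields Theorem 2.4 of Súkeník et al. (2022).

**Theorem 2.3 (curse of dimensionality).** *The point $x_1$ is not certified w.r.t. $x_0$ in either of the following cases.*

1. *$\sigma_0>\sigma_1$ and*
$$\log\left(\frac{\sigma_1^2}{\sigma_0^2}\right)+1-\frac{\sigma_1^2}{\sigma_0^2}<\frac{2\log(1-p_A)}{N}.$$
2. *$\sigma_0<\sigma_1$ and*
$$\log\left(\frac{\sigma_1^2}{\sigma_0^2}\frac{N-1}{N}\right)+1-\frac{\sigma_1^2}{\sigma_0^2}\frac{N-1}{N}<\frac{2\log(1-p_A)}{N}.$$

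As in the original statement, part 2 presupposes $N\ge2$, since otherwise its logarithm is undefined. The two lemmas actually give a little more.

**Corollary 2.4 (sharper thresholds).** *Let $k=N$ if $t<1$, and $k=N-1$ if $t>1$. If*
$$N\log t+k(1-t)<2\log(2p_B),$$
*then $x_1$ is not certified w.r.t. $x_0$.*

For $t<1$, this is part 1 of the theorem with $p_B$ replaced by $2p_B$. Table 1 shows the size of the gain.

**Table 1.** Rounded values of $\sigma_1/\sigma_0$ below which certification is impossible, for $N=784$ (MNIST).

| $p_A$ | 0.9 | 0.99 | 0.999 |
|---|---|---|---|
| Theorem 2.3 | 0.946 | 0.924 | 0.908 |
| Corollary 2.4 | 0.955 | 0.930 | 0.912 |

## 3 Related Work

The closest work is that of Súkeník et al. (2022), which contains the only earlier proof of Theorem 2.3 that we know of. Extending Cohen et al. (2019), they use the Neyman-Pearson lemma to find the optimal region, which is a ball or the complement of one. They express its probabilities through non-central chi-squared distributions (their Lemma 2.1 and Theorems 2.2 and 2.3). Three further lemmas (F.2–F.4) show that the worst-case probability is continuous and monotone in $\|x_1-x_0\|$. The remaining case $x_0=x_1$ is settled by quoting two Chernoff bounds and two median bounds, one of them from Robert (1990).

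From their proof we keep the use of balls and the idea of comparing a median with a tail. Our translation step is the fact behind their Lemma F.3, with a two-sentence proof. We apply it to one fixed ball rather than to a family of optimal ones, and this makes the rest of the chain unnecessary.

The individual tools are classical, although we prove everything we use. The translation step is the simplest case of Anderson's (1955) inequality, and the argument we give for it is the bathtub principle (Lieb & Loss, 2001). The dilation step is the exponential change of measure underlying the Chernoff bound. Lemma 2.2 is known in sharper form (Chen & Rubin, 1986), and comparing a density with its reflection is a standard route to mode-median-mean inequalities (Groeneveld & Meeden, 1977; van Zwet, 1979).

Later works on adaptive smoothing look for ways around the theorem. Lyu et al. (2024) compose several noisy steps using differential privacy. Sun et al. (2025) certify that $\sigma(x)$ is locally constant, so that $t=1$ throughout the certified region.

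## 4 Conclusions

The curse of dimensionality in IDRS follows from one explicit classifier and three elementary comparisons of densities. The exact worst-case analysis of Súkeník et al. (2022) is still what justifies their certification algorithm, because a certificate has to hold for all base classifiers. For the impossibility result, a single bad classifier is enough.

## A Proofs

**Lemma 2.1.** *If $t\ne1$ and $\frac12\,t^{N/2}e^{(1-t)m/2}<p_B$, then $x_1$ is not certified w.r.t. $x_0$.*

*Proof.* Let $\gamma$ be the law of $Z$ and $\varphi$ its density. Define

$$
\begin{aligned}
S&=\{y:\|y\|^2\le m\}, & B&=x_1+\sigma_1S &&\text{if }t<1,\\
S&=\{y:\|y\|^2> m\}, & B&=x_0+\sigma_1S &&\text{if }t>1.
\end{aligned}
$$

In both cases $\gamma(S)=\frac12$, and $(1-t)\|y\|^2\le(1-t)m$ for all $y\in S$.

Translating a ball centered at the mean of an isotropic Gaussian cannot increase its probability. Indeed, the part lost and the part gained have equal volume, and the former lies inside the centered ball, where the density is higher than anywhere outside. Apply this to $\mathbb P_0$ and the ball $B$ if $t<1$, and to $\mathbb P_1$ and the ball $\mathbb R^N\setminus B$ if $t>1$. For the other Gaussian the ball is already centered, so in both cases

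$$
\begin{aligned}
\mathbb P_1(B)&\ge\mathbb P_1(x_1+\sigma_1S)=\gamma(S)=\tfrac12,\\
\mathbb P_0(B)&\le\mathbb P_0(x_0+\sigma_1S)=\gamma(\sqrt t\,S).
\end{aligned}
$$

Since $\varphi(\sqrt t\,y)=e^{(1-t)\|y\|^2/2}\varphi(y)$, a change of variables gives

$$\gamma(\sqrt t\,S)=t^{N/2}\int_S e^{(1-t)\|y\|^2/2}\,\varphi(y)\,dy\le\tfrac12\,t^{N/2}e^{(1-t)m/2}<p_B.$$

Finally, enlarge $B$ by changing the radius continuously until $\mathbb P_0(B)=p_B$. This adds a set of positive volume, so now $\mathbb P_1(B)>\frac12$, and (1) holds. ∎

**Lemma 2.2.** *For every $N\ge1$, we have $N-1\le m\le N$.*

*Proof.* Suppose that $X$ has a density proportional to $e^h$ on $(b,\infty)$, where $b\ge-\infty$. Suppose also that $h'$ is convex and vanishes at a point $a>b$. For $0<s<a-b$, convexity gives

$$h(a+s)-h(a-s)=\int_0^s\big(h'(a+u)+h'(a-u)\big)\,du\ge 2s\,h'(a)=0.$$

So reflection in $a$ maps $(b,a)$ into $(a,\infty)$ without lowering the density, and therefore $\mathbb P(X\ge a)\ge\frac12$.

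By polar coordinates, the density of $\|Z\|$ is proportional to $r^{N-1}e^{-r^2/2}$ on $(0,\infty)$. We use the observation twice.

- For $X=\|Z\|$ and $N\ge2$, the function $h'(r)=(N-1)/r-r$ is convex and vanishes at $\sqrt{N-1}$. Hence $\mathbb P(\|Z\|^2\ge N-1)\ge\frac12$, that is, $m\ge N-1$. For $N=1$ this bound is trivial.
- For $X=-\log\|Z\|$, we have $h(v)=-Nv-e^{-2v}/2$ on $\mathbb R$. The function $h'(v)=e^{-2v}-N$ is convex and vanishes at $-\log\sqrt N$. Hence $\mathbb P(\|Z\|^2\le N)\ge\frac12$, that is, $m\le N$. ∎

**Theorem 2.3 (curse of dimensionality, with the hypotheses exponentiated).** *Let $z=t$ if $t<1$, and let $z=t(N-1)/N$ if $t>1$ and $N\ge2$. If $z^{N/2}e^{N(1-z)/2}<p_B$, then $x_1$ is not certified w.r.t. $x_0$.*

*Proof.* By Lemma 2.1, it suffices to check that

$$\tfrac12\,t^{N/2}\le z^{N/2}\qquad\text{and}\qquad(1-t)m\le N(1-z).$$

If $t<1$, the first inequality is trivial and the second is $m\le N$ from Lemma 2.2. If $t>1$, the first is Bernoulli's inequality $(1-1/N)^{N/2}\ge\frac12$, which applies because $N/2\ge1$. The second follows from $m\ge N-1$, since

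$$(1-t)m\le(1-t)(N-1)=N(1-z)-1.\qquad ∎$$

**Corollary 2.4 (sharper thresholds).** *Let $k=N$ if $t<1$, and $k=N-1$ if $t>1$. If $N\log t+k(1-t)<2\log(2p_B)$, then $x_1$ is not certified w.r.t. $x_0$.*

*Proof.* Lemma 2.2 gives $(1-t)m\le(1-t)k$, so the hypothesis implies that of Lemma 2.1. ∎
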